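\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue,urlcolor=blue]{hyperref}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Err}{\mathcal{E}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\Sp}{\mathcal{S}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\rot}{\mathrm{rot}}
\newcommand{\ax}{\mathrm{ax}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}

\title{The Price of Isotropy for Random Partition Kernels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

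\begin{abstract}
Random partitions give sparse feature maps for kernel machines. The uniformly rotated Mondrian kernel rotates each of its $M$ partitions independently, so that its limit favors no direction. In this work, we determine what this does to the functions that the features can fit. For every square-integrable target on $\R^d$, $d\ge2$, every $M$, and every lifetime, we find the mean squared approximation error up to a factor depending only on $d$. For smooth targets and a fixed lifetime, the error has exact order $M^{-1-1/d}$. We prove that the same lower bound holds for independent copies of any isotropic random tessellation whose local cell counts have finite moments. The uniformly rotated Mondrian is therefore optimal in this class, target by target. Isotropy itself is costly, however. On every target, axis-aligned Mondrians match rotated ones after a polylogarithmic increase in $M$, and on smooth targets they are polynomially better. The lower bound comes from an exchangeability argument and a new Bernstein inequality for the cells of independent tessellations. Finally, we derive a polynomial gap between the regression rates of the two feature maps, and show that sharing rotations among partitions recovers the faster approximation rate without changing the isotropic limit.
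\end{abstract}

\section{INTRODUCTION}

Random features \citep{RahimiRecht} replace a kernel machine with a linear model in a random feature space. One way to generate them is to draw $M$ random partitions of the input space and record the cell of each partition that contains the input. The Mondrian kernel of \citet{Balog} uses the axis-aligned Mondrian process \citep{RoyTeh} and converges to the Laplace kernel. \citet{OReillyTran} obtained many more limits, including an isotropic one, from stable under iteration (STIT) tessellations \citep{NagelWeiss}. Their oblique cuts make these tessellations more expensive to simulate.

\citet{Osborne} proposed a cheaper route to isotropy: apply an independent uniform rotation before each Mondrian process. They computed the limit of this \emph{uniformly rotated Mondrian kernel}, studied uniform convergence to it, and found a dataset on which it outperforms the Mondrian kernel. Their work raises two questions. Does a rotated Mondrian deliver everything that a more elaborate isotropic tessellation would? And how much is gained over not rotating at all?

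Kernel convergence does not answer these questions. Every partition kernel of order $M$ is an average of $M$ independent Bernoulli variables, so its entries fluctuate at the scale $M^{-1/2}$ whatever the partition. A kernel machine, however, fits the coefficients of all cells jointly. Its accuracy is limited by the distance from the target to the \emph{span} of the cell indicators. This distance can decay much faster than $M^{-1/2}$, at a rate that depends on the geometry of the cells.

We answer both questions in terms of this distance, in every fixed dimension $d\ge2$. Our first result is a formula, sharp up to constants, for the mean squared distance from an arbitrary $f\in L^2(\R^d)$ to the span of $M$ uniformly rotated Mondrians. At unit lifetime it reads
\[
\int_{\R^d}\min\left\{1,\ \frac{|\xi|^2+|\xi|^{d+1}}{M^{1+1/d}}\right\}|\hat f(\xi)|^2\dd\xi .
\]
There are no logarithmic losses, no smoothness assumptions, and no restrictions on the coefficients. Our second result is that this expression is a lower bound for every isotropic tessellation satisfying a moment condition. The first question thus has a positive answer: isotropic STIT, Poisson hyperplane, and Poisson--Voronoi tessellations improve on the rotated Mondrian by at most a constant factor, uniformly over all targets.

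The answer to the second question is less expected. On no target does rotation save more than a factor of order $(\log M)^{d-1}$ in the number of partitions. This includes rotation invariant targets and targets with oblique discontinuities. On smooth targets, rotation slows the error from nearly $M^{-2}$ to $M^{-1-1/d}$.

\subsection{Related Work}

\citet{Wu} bounded the excess objective of random binning by a term of order $1/M$, with a constant that improves with the number of bins. \citet{Kapralov} determined how many partitions give a spectral approximation of the kernel matrix on worst-case data. General upper bounds for random features in terms of an effective dimension, with logarithmic factors, are due to \citet{Bach} and \citet{RudiRosasco}. The lower bounds of \citet{Bach} concern the worst function in a ball of a reproducing kernel Hilbert space. They leave open how well a given target, for instance a very smooth one, is approximated. The rates for Mondrian forests in \citet{Mourtada} concern trees that are fitted separately and then averaged. Random rotations help such ensembles empirically \citep{Blaser}, and oblique cuts help provably when their directions are adapted to the target \citep{OReillyOblique,Heo}. Our partitions are independent of the target.

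The closest results concern shallow networks. The squared error $M^{-1-1/d}$ appears as an upper bound for threshold networks in \citet{Makovoz}; see \citet{LiuMaoXu25} for ReLU$^k$ networks with fixed inner weights. \citet{MaoXu} and \citet{LiuMaoXu26} prove saturation bounds for such networks in terms of the separation between the neurons. The bound of \citet{MaoXu} is sharp for separation of order $M^{-1/d}$, whereas $M$ independent hyperplanes have separation of order $M^{-2/d}$. Cells present further difficulties, since they can be arbitrarily thin and share facets with their neighbors. Our argument uses no separation.

The gap that we find also parallels a classical one in discrepancy theory. Discrepancy can be polylogarithmic for axis-parallel boxes, the setting of \citet{Roth}, but must be polynomial once the boxes may rotate \citep{Schmidt,Beck}. We borrow from that theory the idea of averaging Fourier transforms over rigid motions.

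\section{BACKGROUND}

Throughout, $d\ge2$. We write $|\cdot|$ for the Euclidean norm and for volume, $Q_\rho=[-\rho,\rho]^d$, and $\Delta_yv(x)=v(x+y)-v(x)$. Functions may be complex valued, $\|\cdot\|$ is the $L^2$ norm, and $\hat f$ is the unitary Fourier transform. Rigid motions $\tau(x)=Rx+z$, with $R\in SO_d$, carry the measure $\mathrm{d}\tau=\mathrm{d}R\dd z$, where $\mathrm{d}R$ is the Haar probability measure. For every Borel set $Q$ and every $x$,
\begin{equation}\label{e:kinematic}
\int\one_{\tau Q}(x)\dd\tau=|Q|.
\end{equation}
The constants $c,C>0$ may change from line to line. Unless stated otherwise, they depend only on $d$ and on the law of the tessellation at unit scale.

A \emph{tessellation} is a locally finite covering of $\R^d$ by convex polytopes, called cells, with nonempty and pairwise disjoint interiors. A random tessellation is \emph{stationary} if its law is invariant under translations. We call it \emph{isotropic} if its law is invariant under all rigid motions, and \emph{regular} if the number of cells meeting any given bounded set has finite moments of all orders.

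In the \emph{Mondrian process} on a box, each current cell is cut orthogonally to the $j$-th axis, at a uniform position, at a rate equal to its $j$-th side length. The process stops at the \emph{lifetime} $\lambda$. By spatial consistency, the result is the restriction of a stationary tessellation of $\R^d$, which has the law of $\lambda^{-1}X$ for $X$ of unit lifetime \citep{NagelWeiss,OReillyTran}. At unit lifetime, the cell containing a given point $x$ is
\begin{equation}\label{e:zerocell}
\prod_{j=1}^d[x_j-E_j,\ x_j+E_j'],\qquad E_j,E'_j\text{ independent and }\mathrm{Exp}(1),
\end{equation}
see \citet[Proposition 1]{Mourtada}. Equivalently, the typical cell $Z_{\mathrm{typ}}$ is a box with independent $\mathrm{Exp}(1)$ sides, and there is one cell per unit volume on average. Campbell's theorem \citep[Section 4.1]{SchneiderWeil} then gives, for measurable $F\ge0$,
\begin{equation}\label{e:campbell}
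\E\sum_{Z\in X}F(Z)=\E\int_{\R^d}F(Z_{\mathrm{typ}}+x)\dd x .
\end{equation}

The \emph{uniformly rotated Mondrian tessellation} is $R^{-1}X$, where $R$ is uniform on $SO_d$ and independent of $X$. It is isotropic. Mondrian, rotated Mondrian, and STIT tessellations are regular: inside a convex window no cell splits faster than the window itself, so the number of cells is dominated by a Yule process. Poisson hyperplane tessellations are regular because $k$ hyperplanes create at most $(k+1)^d$ regions. Poisson--Voronoi tessellations are regular because the nucleus of a cell meeting $Q_\rho$ is at most $2\rho\sqrt d$ farther from the origin than the nearest nucleus.

\section{THE FEATURE SPACE OF A PARTITION KERNEL}

Let $X$ be a stationary random tessellation, and let $X_1,X_2,\dots$ be independent copies of $\lambda^{-1}X$. The partition kernel of order $M$ is
\[
k_M(x,x')=\frac1M\sum_{m=1}^M\one[x,x'\text{ lie in the same cell of }X_m].
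\]
For an open set $\Omega\subseteq\R^d$, let $W_m\subset L^2(\Omega)$ consist of the functions that are constant on $Z\cap\Omega$ for each cell $Z$ of $X_m$. The \emph{feature space} $V_M$ is the closure of $W_1+\dots+W_M$, and $P_M$ is the orthogonal projection onto it. Every linear combination of the functions $k_M(\cdot,x_i)$ lies in $V_M$, whatever loss, penalty, or algorithm produced it. We study the error
\[
\Err^X_{M,\lambda}(f;\Omega)=\E\big[\dist(f,V_M)^2\big],\qquad f\in L^2(\Omega).
\]
We omit $\Omega$ when it is $\R^d$. The superscripts $\ax$ and $\rot$ refer to the Mondrian and the uniformly rotated Mondrian. Upper bounds on $\R^d$ pass to any $\Omega$ by restriction.

On $\R^d$, the bounded operator $\E[I-P_M]$ commutes with translations, so it is a Fourier multiplier. By scaling, there is a function $q^X_M:\R^d\to[0,1]$ with
\begin{equation}\label{e:multiplier}
\Err^X_{M,\lambda}(f)=\int_{\R^d}q^X_M(\xi/\lambda)\,|\hat f(\xi)|^2\dd\xi .
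\end{equation}
In particular, the error is additive over functions with disjoint spectra, and it suffices to prove statements on $\R^d$ for $\lambda=1$.

\section{MAIN RESULTS}

We state three theorems here and prove them in Section \ref{s:proofs}. Define
\[
\Phi_{M,\lambda}(f)=\int_{\R^d}\min\left\{1,\ \frac{|\xi/\lambda|^2+|\xi/\lambda|^{d+1}}{M^{1+1/d}}\right\}|\hat f(\xi)|^2\dd\xi .
\]

\subsection{Error of the Uniformly Rotated Mondrian Kernel}

\begin{theorem}\label{t:rot}
There are $c,C>0$, depending only on $d$, such that for all $f\in L^2(\R^d)$, $M\ge1$, and $\lambda>0$,
\[
c\,\Phi_{M,\lambda}(f)\le\Err^{\rot}_{M,\lambda}(f)\le C\,\Phi_{M,\lambda}(f).
\]
\end{theorem}

Thus $M$ rotated Mondrians resolve frequencies up to $\lambda M^{1/d}$, although their superposition cuts a unit segment into order $\lambda M$ pieces. The theorem also identifies the targets that attain each rate. Fix $\lambda$. For $0<s<(d+1)/2$, summing over dyadic shells shows that the error is $O(M^{-2s/d})$ if and only if $\int_{|\xi|>r}|\hat f|^2=O(r^{-2s})$, that is, $f$ lies in the Besov space $B^s_{2,\infty}$. By monotone convergence, the error is $O(M^{-1-1/d})$ if and only if $f$ lies in the Sobolev space $H^{(d+1)/2}$. It is $o(M^{-1-1/d})$ only for $f=0$.

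\subsection{Lower Bound for Isotropic Tessellations}

The lower half of Theorem \ref{t:rot} does not depend on the shape of Mondrian cells.

\begin{theorem}\label{t:iso}
Let $X$ be a regular isotropic random tessellation.
\begin{enumerate}
\item[(i)] There is $c_X>0$ such that $\Err^X_{M,\lambda}(f)\ge c_X\Phi_{M,\lambda}(f)$ for all $f\in L^2(\R^d)$, $M\ge1$, and $\lambda>0$.
\item[(ii)] Let $\Omega$ be open and connected, and let $f\in L^2(\Omega)$ be nonconstant. There is $c=c(X,\Omega,f)>0$ such that, for all $M\ge1$ and $\lambda\ge1$,
\[
\Err^X_{M,\lambda}(f;\Omega)\ge c\,\lambda^{-2}M^{-1-1/d}.
\]
\end{enumerate}
\end{theorem}

Together with Theorem \ref{t:rot}, this gives $\Err^{\rot}_{M,\lambda}(f)\le C_X\Err^X_{M,\lambda}(f)$ for all $f$, $M$, and $\lambda$. In this sense the construction of \citet{Osborne} is optimal among regular isotropic tessellations.

\subsection{Comparison with the Mondrian Kernel}

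\begin{theorem}\label{t:ax}
Let $\ell(M)=\log^{d-1}(eM)$. There is $C$, depending only on $d$, such that for all $f\in L^2(\R^d)$, $M\ge1$, and $\lambda>0$,
\begin{equation}\label{e:dominate}
\Err^{\ax}_{\lceil M\ell(M)\rceil,\lambda}(f)\le C\,\Err^{\rot}_{M,\lambda}(f).
\end{equation}
Moreover,
\begin{equation}\label{e:ax}
\Err^{\ax}_{M,\lambda}(f)\le C\int_{\R^d}\min\bigg\{1,\ \frac{\ell(M)^2}{M^2}\bigg(\prod_{j=1}^d\Big(1+\frac{\xi_j^2}{\lambda^2}\Big)-1\bigg)\bigg\}|\hat f(\xi)|^2\dd\xi .
\end{equation}
\end{theorem}

Inequality \eqref{e:dominate} cannot be reversed. Let $H^1_{\mathrm{mix}}\supset H^d$ be the space of $f$ with $\int\prod_j(1+\xi_j^2)|\hat f|^2<\infty$. For every nonzero $f\in H^1_{\mathrm{mix}}$ and fixed $\lambda$, Theorem \ref{t:rot} and \eqref{e:ax} give
\[
\Err^{\rot}_{M,\lambda}(f)\ \ge\ c(f,\lambda)\,\frac{M^{1-1/d}}{\ell(M)^2}\ \Err^{\ax}_{M,\lambda}(f).
\]

\section{CELLS OF INDEPENDENT TESSELLATIONS}

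The proofs use three geometric lemmas, which we state here and prove in the Appendix.

For a tessellation $Y$, let $\Sp(Y)$ be the space of all functions on $\R^d$ that are constant on the interior of each cell. Let $n(Y)$ be the number of cells meeting $Q_3$. We measure the jumps of a function, down to a resolution $\delta>0$, by
\[
\J_\rho(v,\delta)=\sup_{y\in\R^d}\ \frac{1}{\max\{|y|,\delta\}}\int_{Q_\rho\cap(Q_\rho-y)}|\Delta_yv|^2 .
\]
This is the square of a seminorm. It is nondecreasing in $\rho$ and nonincreasing in $\delta$. For fixed $v\in\Sp(Y)$ it stays bounded as $\delta\to0$, since the integrand is bounded and vanishes outside the $|y|$-neighborhood of finitely many hyperplanes.

Let $A_hv(x)$ be the average of $v$ over the ball of radius $h$ about $x$, and let $T_h=I-A_h$. The operator $T_h$ is self-adjoint and commutes with rigid motions. Its Fourier multiplier is nonnegative, is at most $C\min\{1,h|\xi|\}$, and is at least $c$ when $1\le h|\xi|\le2$.

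The first lemma says that the jumps of a tessellation correlate weakly with a randomly moved function of high frequency.

\begin{lemma}\label{l:spread}
Let $Y$ be a tessellation, let $k\in\{1,d\}$, and let $h,\delta,\rho>0$ with $\rho+kh\le\rho'\le3$. For every $G\in L^2(\R^d)$,
\[
\int\ \sup_{\substack{v\in\Sp(Y)\\ \J_{\rho'}(v,\delta)\le1}}\big|\langle\one_{Q_\rho}T_h^kv,\ G\circ\tau\rangle\big|^2\dd\tau
\ \le\ C\,n(Y)^C\max\{h,\delta\}\int_{\R^d}\frac{|\hat G(\xi)|^2}{|\xi|^d}\dd\xi .
\]
\end{lemma}

The second lemma is the main step. It says that $M$ isotropic tessellations cannot reproduce the jumps of another tessellation more finely than the scale $M^{-1/d}$.

\begin{lemma}\label{l:bernstein}
Let $Y$ be a fixed tessellation, and let $X_1,\dots,X_M$ be independent copies of a regular isotropic tessellation. Put $\delta_M=M^{-1/d}/(8d)$ and $\mathcal V=\Sp(X_1)+\dots+\Sp(X_M)$. Let $\Theta=\Theta(Y;X_1,\dots,X_M)$ be the least constant such that
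\[
\J_2(v,\delta_M)\le\Theta\,\|v-g\|_{L^2(Q_3)}^2\qquad\text{for all }v\in\Sp(Y),\ g\in\mathcal V,
\]
with $\Theta=\infty$ if there is none. Then $\E\Theta\le C\,n(Y)^CM^{1/d}$.
\end{lemma}

Both bounds depend on $Y$ only through its number of cells, so thin cells and nearly parallel facets need no special treatment. The third lemma concerns the Mondrian and is used for the upper bounds. For $\emptyset\ne I\subseteq\{1,\dots,d\}$ and $y\in(0,1]^I$, write $\Delta^I_y=\prod_{j\in I}\Delta_{y_je_j}$.

\begin{lemma}\label{l:corner}
Let $a(x)$ be the lower corner of the cell containing $x$ in a Mondrian tessellation of unit lifetime. For every Borel function $\varphi\in L^2(\R^d)$,
\[
\E\big\|\Delta_y^I(\varphi\circ a)\big\|^2\le C\prod_{j\in I}y_j\int_{\R^d}\min\{1,|\xi|^2\}\,|\hat\varphi(\xi)|^2\dd\xi .
\]
\end{lemma}

\section{PROOFS OF MAIN RESULTS}\label{s:proofs}

When the tessellation, scale, and domain are clear, we write $\Err_M(f)$ for the error.

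\subsection{Lower Bounds}

We bound the error from below by showing that each further partition must still remove a definite amount of it. For $u\in L^2(\Omega)$, let $\beta_m(u)\in[0,\infty]$ be the least constant such that
\[
|\langle v,u\rangle|\le\beta_m(u)\dist(v,V_m)\qquad\text{for all }v\in W_{m+1}.
\]
The next lemma relies on the duality between biorthogonal vectors and leave-one-out distances, which also underlies the negative second moment identity of \citet{TaoVu}.

\begin{lemma}\label{l:exchange}
Let $f,u\in L^2(\Omega)$ with $u\ne0$, and let $0<b<\infty$. If $\E\beta_m(u)^2\le b$ for $M\le m<2M$, then
\[
\Err_M(f)\ge|\langle f,u\rangle|^2\min\left\{\frac1{4\|u\|^2},\ \frac1{16Mb}\right\}.
\]
\end{lemma}

\begin{proof}
Fix $M\le m<2M$. For $l\le m+1$, let $P^{(l)}$ project onto the closed span of the spaces $W_j$ with $j\le m+1$ and $j\ne l$. Consider the functional
\[
(I-P^{(l)})v\mapsto\langle v,u\rangle,\qquad v\in W_l .
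\]
By exchangeability it is almost surely well defined and bounded, and its norm has the law of $\beta_m(u)$. Let $\psi_l$ be its Riesz representative in the closure of $(I-P^{(l)})W_l$, which is the range of $P_{m+1}-P^{(l)}$.

We have $\langle v,\psi_l\rangle=\langle v,u\rangle$ for $v\in W_l$, and $\psi_l$ is orthogonal to the other $m$ spaces. Hence $u-\sum_l\psi_l$ is orthogonal to $V_{m+1}$, so $P_{m+1}u=\sum_l\psi_l$. Exchangeability also gives $\E\|(P_{m+1}-P^{(l)})f\|^2=\Err_m(f)-\Err_{m+1}(f)$. By the Cauchy--Schwarz inequality,
\[
\E|\langle f,P_{m+1}u\rangle|\le\sum_{l=1}^{m+1}\E\Big[\|(P_{m+1}-P^{(l)})f\|\,\|\psi_l\|\Big]\le2M\sqrt{b\,\big(\Err_m(f)-\Err_{m+1}(f)\big)} .
\]
The left side is at least $|\langle f,u\rangle|-\|u\|\Err_M(f)^{1/2}$. So either $\Err_M(f)\ge|\langle f,u\rangle|^2/(4\|u\|^2)$, or
\[
\Err_m(f)-\Err_{m+1}(f)\ge\frac{|\langle f,u\rangle|^2}{16M^2b}\qquad\text{for all }M\le m<2M .
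\]
In the second case we sum over $m$ and use $\Err_{2M}(f)\ge0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:iso}]
We first take $\lambda=1$ and bound $\beta_m$ for two kinds of test functions. Set
\[
\Theta_\tau=\Theta(\tau^{-1}X_{m+1};\tau^{-1}X_1,\dots,\tau^{-1}X_m).
\]
If $v\in W_{m+1}$, $g\in W_1+\dots+W_m$, and $\tau Q_3\subset\Omega$, then
\begin{equation}\label{e:local}
\J_2(v\circ\tau,\delta_m)\le\Theta_\tau\|v-g\|^2_{L^2(\tau Q_3)} .
\end{equation}
By isotropy, regularity, and Lemma \ref{l:bernstein} applied conditionally on $X_{m+1}$, we have $\E\Theta_\tau\le Cm^{1/d}$ for every $\tau$.

\medskip\noindent\emph{Differences.} Let $u=\Delta_{-e_j}G$, where $G\in L^2(\R^d)$ and $\Omega$ contains every point within distance $4\sqrt d$ of the support of $G$. Then $\tau Q_3\subset\Omega$ whenever $\tau Q_1$ meets this support. For such $\tau$ we have $\|\Delta_{e_j}v\|^2_{L^2(\tau Q_1)}\le\J_2(v\circ\tau,\delta_m)$. By \eqref{e:kinematic}, \eqref{e:local}, and the Cauchy--Schwarz inequality,
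\begin{align*}
|\langle v,u\rangle|=|\langle\Delta_{e_j}v,G\rangle|
&\le\frac1{|Q_1|}\int\|G\|_{L^2(\tau Q_1)}\,\Theta_\tau^{1/2}\,\|v-g\|_{L^2(\tau Q_3)}\dd\tau\\
&\le C\left(\int\|G\|^2_{L^2(\tau Q_1)}\Theta_\tau\dd\tau\right)^{1/2}\|v-g\|_{L^2(\Omega)},
\end{align*}
where the integrals run over those $\tau$. Taking the infimum over $g$ bounds $\beta_m(u)$, and we obtain
\begin{equation}\label{e:betalow}
\E\beta_m(\Delta_{-e_j}G)^2\le Cm^{1/d}\|G\|^2 .
\end{equation}

\noindent\emph{High frequencies.} Let $\Omega=\R^d$, and let $\hat u$ vanish outside $\{r\le|\xi|\le2r\}$ for some $r\ge1$. With $h=1/r$, we can write $u=T_hG$, where $G$ has the same spectrum and $\|G\|\le C\|u\|$. By \eqref{e:kinematic},
\[
\langle v,u\rangle=\langle T_hv,G\rangle=\frac1{|Q_1|}\int\langle\one_{Q_1}T_h(v\circ\tau),\ G\circ\tau\rangle\dd\tau .
\]
Let $\Psi(Y,\tau)$ be the supremum in Lemma \ref{l:spread} with $k=1$, $\rho=1$, $\rho'=2$, and $\delta=\delta_m$. Using \eqref{e:local} as before,
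\[
\beta_m(u)^2\le C\int\Psi(\tau^{-1}X_{m+1},\tau)\,\Theta_\tau\dd\tau .
\]
For each fixed $\tau$, isotropy and Lemma \ref{l:bernstein} bound the expectation of the integrand by $Cm^{1/d}\,\E[n(X)^C\Psi(X,\tau)]$. We integrate over $\tau$ with Lemma \ref{l:spread} and use regularity to get
\begin{equation}\label{e:betahigh}
\E\beta_m(u)^2\le Cm^{1/d}\max\{h,\delta_m\}\,r^{-d}\|u\|^2\le C\max\{m^{1/d}r^{-d-1},\ r^{-d}\}\|u\|^2 .
\end{equation}

\noindent\emph{Part (i).} By \eqref{e:multiplier}, we may assume that $\lambda=1$, that $f\neq0$, and that $\hat f$ vanishes outside $\{r\le|\xi|\le2r,\ |\xi_j|\ge r/\sqrt d\}$ for some $r>0$ and some $j$. We apply Lemma \ref{l:exchange} with $u=f$.

If $r<1$, then $|e^{-\ii\xi_j}-1|\ge cr$ on this set. So $f=\Delta_{-e_j}G$ with $\|G\|\le C\|f\|/r$, and \eqref{e:betalow} gives
\[
\Err_M(f)\ge c\,r^2M^{-1-1/d}\|f\|^2 .
\]
If $r\ge1$, then \eqref{e:betahigh} lets us take $Mb=C\max\{(M/r^d)^{1+1/d},1\}\|f\|^2$, and so
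\[
\Err_M(f)\ge c\min\{1,\ r^{d+1}M^{-1-1/d}\}\|f\|^2 .
\]
In both cases $\Err_M(f)\ge c\,\Phi_{M,1}(f)$.

\medskip\noindent\emph{Part (ii).} Constants may now depend on $f$ and $\Omega$. Since $f$ is nonconstant and $\Omega$ is connected, there are $\psi\in C_c^\infty(\Omega)$ and $j$ with $\langle f,\partial_j\psi\rangle\ne0$. The functions $u_s=s^{-1}\Delta_{-se_j}\psi$ converge to $-\partial_j\psi$ in $L^2$ as $s\to0$. Choose $\varepsilon>0$ so that, for all $0<s\le\varepsilon$, we have $|\langle f,u_s\rangle|\ge c$ and $\|u_s\|\le C$, and $\Omega$ contains every point within distance $4\sqrt d\,s$ of the support of $\psi$.

Given $\lambda\ge1$, take $s=\varepsilon/\lambda$. Dilation by $1/s$ turns $\lambda^{-1}X$ into $\varepsilon^{-1}X$, which is regular and isotropic and does not depend on $\lambda$. We apply \eqref{e:betalow} to this tessellation and undo the dilation, which scales both sides equally. This gives
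\[
\E\beta_m(u_s)^2\le Cm^{1/d}s^{-2}\|\psi\|^2\le C\lambda^2m^{1/d}.
\]
Lemma \ref{l:exchange} with $u=u_s$ completes the proof.
\end{proof}

\subsection{Upper Bounds}

We use one partition at a time to correct the current residual. Successive Monte Carlo corrections were used in a similar spirit by \citet{Krieg} to avoid logarithmic losses in $L^2$ approximation from samples. Here the corrections are measured in a norm that changes from step to step.

Let $\Omega=\R^d$ and $\lambda=1$. Given a weight $w$ with $0<w<\infty$ almost everywhere, define for $t\ge0$
\[
\|f\|_t^2=\int_{\R^d}U_t|\hat f|^2,\qquad U_t=\frac{w}{w+t}.
\]

\begin{lemma}\label{l:recursion}
Let $\kappa:[0,\infty)\to(0,\infty)$. Suppose that for each $g\in L^2$ with $\int w|\hat g|^2<\infty$ there is a square-integrable random element $Sg$ of $W_1$ such that
\[
\E[Sg]=g,\qquad\E\|Sg-g\|_t^2\le\kappa(t)\int w|\hat g|^2\quad\text{for all }t\ge0 .
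\]
Let $t_0=0$ and $t_{m+1}=t_m+1/\kappa(t_m)$. Then $\Err_M(f)\le\|f\|_{t_M}^2$ for all $f\in L^2$ and $M\ge0$.
\end{lemma}

\begin{proof}
The case $M=0$ holds with $V_0=\{0\}$. Assume the claim for $m$, and write $t=t_m$ and $\kappa=\kappa(t_m)$. Construct $Sg$ in $W_{m+1}$, independently of $V_m$. Since $\dist(f,V_{m+1})\le\dist(f-Sg,V_m)$, the induction hypothesis gives
\[
\Err_{m+1}(f)\le\E\|f-Sg\|_t^2=\|f-g\|_t^2+\E\|Sg-g\|_t^2\le\int\big(U_t|\hat f-\hat g|^2+\kappa w|\hat g|^2\big).
\]
Choose $\hat g=\hat f\,U_t/(U_t+\kappa w)$. The integrand becomes
\[
\Big(\frac1{U_t}+\frac1{\kappa w}\Big)^{-1}|\hat f|^2=U_{t+1/\kappa}|\hat f|^2 .
\]
This is integrable, so $g$ is admissible and the claim holds for $m+1$.
\end{proof}

\begin{proof}[Proof of Theorems \ref{t:rot} and \ref{t:ax}]
The lower bound in Theorem \ref{t:rot} is a case of Theorem \ref{t:iso}. For the upper bounds, let $R$ be uniform on $SO_d$ in the rotated case and the identity in the axis-aligned case. Define
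\[
L(\xi)=\prod_{j=1}^d\frac1{1+\xi_j^2},\qquad\bar L(\xi)=\E L(R\xi),\qquad w=\frac1{\bar L}-1 .
\]
Since $\bar L(\xi)\le(1+|\xi|^2)^{-1}$, we have
\begin{equation}\label{e:wlow}
\min\{1,|\xi|^2\}/\bar L(\xi)\le2w(\xi).
\end{equation}

\noindent\emph{An unbiased step function.} Given $g$ as in Lemma \ref{l:recursion}, and with $a$ as in Lemma \ref{l:corner}, set
\[
Sg(x)=\varphi_R\big(R^{-1}a(Rx)\big),\qquad
\hat\varphi_R(\xi)=\hat g(\xi)\,\frac{L(R\xi)}{\bar L(\xi)}\prod_{j=1}^d\big(1+\ii(R\xi)_j\big).
\]
This function is constant on the cells of $R^{-1}X$, and $\E|\hat\varphi_R|^2=|\hat g|^2/\bar L$. By \eqref{e:zerocell}, the point $R^{-1}a(Rx)$ has the law of $x-R^{-1}(E_1,\dots,E_d)$. Conditionally on $R$, the mean of $Sg$ therefore has Fourier transform
\[
\hat\varphi_R(\xi)\prod_{j=1}^d\big(1+\ii(R\xi)_j\big)^{-1}=\hat g(\xi)\,\frac{L(R\xi)}{\bar L(\xi)} .
\]
Hence $\E[Sg]=g$. Likewise $\E\|Sg\|^2=\E\|\varphi_R\|^2$, and so
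\begin{equation}\label{e:crude}
\E\|Sg-g\|_t^2\le\E\|Sg\|^2-\|g\|^2=\int w|\hat g|^2\qquad(t\ge0).
\end{equation}

For $t\ge1$ we use instead $\E\|Sg-g\|_t^2\le\E\|Sg\|_t^2$. For $r>0$ and $\eta\in\R$,
\[
r\int_0^{1/r}|e^{\ii y\eta}-1|^2\dd y\ge c\min\{1,\eta^2/r^2\}.
\]
Let $r_j\ge1$ for $j\in I$. We apply Lemma \ref{l:corner} in the rotated frame, average over $y_j\in(0,1/r_j)$ and over $R$, and use \eqref{e:wlow}. This yields
\begin{equation}\label{e:block}
\E\int\prod_{j\in I}\min\Big\{1,\frac{(R\xi)_j^2}{r_j^2}\Big\}\,|\widehat{Sg}(\xi)|^2\dd\xi\le\frac{C}{\prod_{j\in I}r_j}\int w|\hat g|^2 .
\end{equation}

\noindent\emph{The rotated case.} If $|\xi|\ge1$, then with probability at least $c|\xi|^{1-d}$ the last $d-1$ coordinates of $R\xi$ lie in $[-1,1]$. Thus $\bar L(\xi)\ge c|\xi|^{-d-1}$. For $|\xi|\le1$ we use $\bar L(\xi)\ge(1+|\xi|^2)^{-d}$. Together these give
\begin{equation}\label{e:wrot}
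w(\xi)\le C\big(|\xi|^2+|\xi|^{d+1}\big).
\end{equation}
For $t\ge1$ and $r=t^{1/(d+1)}$, it follows that
\[
U_t(\xi)\le C\min\{1,|\xi|^2/r^2\}\le C\sum_{j=1}^d\min\{1,(R\xi)_j^2/r^2\}.
\]
By \eqref{e:crude} and \eqref{e:block} with $|I|=1$, Lemma \ref{l:recursion} applies with $\kappa(t)=C_1(1+t)^{-1/(d+1)}$ for some $C_1\ge2$.

Since $1+t_{m+1}\le2(1+t_m)$, the function $\kappa$ varies by a bounded factor on $[t_m,t_{m+1}]$. Therefore
\begin{equation}\label{e:growth}
M=\sum_{m<M}\kappa(t_m)(t_{m+1}-t_m)\le C\int_0^{t_M}\kappa(t)\dd t .
\end{equation}
This gives $t_M\ge cM^{1+1/d}$. Since $U_{t_M}\le\min\{1,w/t_M\}$, inequality \eqref{e:wrot} completes the proof of Theorem \ref{t:rot}.

\medskip\noindent\emph{The axis-aligned case.} Now $w(\xi)=\prod_j(1+\xi_j^2)-1$, and we use the standard dyadic decomposition of a hyperbolic cross \citep{Dung}. Let $4^p\le t<4^{p+1}$ with $p\in\mathbb N_0$. We claim that
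\begin{equation}\label{e:cross}
U_t(\xi)\le C\sum_{I\ne\emptyset}\ \sum_{\substack{k\in\mathbb N_0^I\\ \sum_jk_j=p}}\ \prod_{j\in I}\min\{1,4^{-k_j}\xi_j^2\}.
\end{equation}
If all $|\xi_j|<1$, then $w\le C\max_j\xi_j^2$, and a term with $|I|=1$ suffices. Otherwise take $I=\{j:|\xi_j|\ge1\}$ and $l_j=\lfloor\log_2|\xi_j|\rfloor$ for $j\in I$. If $\sum_jl_j\ge p$, some admissible $k$ satisfies $k\le l$ coordinatewise, and its term equals $1$. If $\sum_jl_j<p$, some admissible $k$ satisfies $k\ge l$, and its term is at least $4^{-d-p}\prod_{j\in I}\xi_j^2\ge cw/t$. This proves \eqref{e:cross}.

The sum has at most $C(p+1)^{d-1}$ terms. Each contributes at most $C2^{-p}\int w|\hat g|^2$ by \eqref{e:block}. So Lemma \ref{l:recursion} applies with $\kappa(t)=C_1(1+t)^{-1/2}\log^{d-1}(e+t)$. Inequality \eqref{e:growth} holds as before and gives $M\le Ct_M^{1/2}\log^{d-1}(e+t_M)$. Hence $t_M\ge cM^2/\ell(M)^2$, which proves \eqref{e:ax}.

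Finally, let $M'=\lceil M\ell(M)\rceil$. Then $M'/\ell(M')\ge cM$, and so
\[
q^{\ax}_{M'}(\xi)\le C\min\Big\{1,\frac{|\xi|^2+|\xi|^{2d}}{M^2}\Big\}\le C\min\Big\{1,\frac{|\xi|^2+|\xi|^{d+1}}{M^{1+1/d}}\Big\}.
\]
For the last step, note that $(|\xi|^d/M)^2\le(|\xi|^d/M)^{1+1/d}$ when $|\xi|^d\le M$, and that the last minimum equals $1$ otherwise. The lower bound in Theorem \ref{t:rot} now gives \eqref{e:dominate}.
\end{proof}

\section{CONSEQUENCES FOR REGRESSION}

\subsection{Rates of Estimation}

Theorem \ref{t:iso}(ii) applies to every estimator with values in the feature space, including ridge regression with any penalty and any amount of data. At a fixed lifetime $\lambda\ge1$, reaching mean squared $L^2(\Omega)$ error $\varepsilon$ on a nonconstant target requires at least a constant times $\varepsilon^{-d/(d+1)}$ rotated Mondrians.

For least squares, the gap persists when the lifetime is also tuned. Consider the white noise model $\mathrm{d}Y=f\dd x+N^{-1/2}\dd B$ on $\Omega=(0,1)^d$, where $N$ plays the role of the sample size and the noise is independent of the partitions. The least squares estimator is $\tilde f=\sum_j(\int\phi_j\dd Y)\phi_j$ for a real orthonormal basis $(\phi_j)$ of $V_M$. Its risk is
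\begin{equation}\label{e:risk}
\mathcal R_{M,\lambda}(f)=\E\|\tilde f-f\|^2_{L^2(\Omega)}=\Err_{M,\lambda}(f;\Omega)+\frac{\E\dim V_M}{N}.
\end{equation}

\begin{corollary}\label{c:risk}
The following hold as $N\to\infty$.
\begin{enumerate}
\item[(i)] Let $0<s\le(d+1)/2$ and $M=\lceil N^{d/(2s+d)}\rceil$. Uniformly over the unit ball of $H^s(\R^d)$, we have $\mathcal R^{\rot}_{M,1}(f)=O(N^{-2s/(2s+d)})$, which is the minimax rate.
\item[(ii)] For every nonconstant $f\in L^2(\Omega)$ there is $c_f>0$ with
\[
\inf_{M\ge1,\ \lambda\ge1}\mathcal R^{\rot}_{M,\lambda}(f)\ge c_f\,N^{-(d+1)/(2d+1)} .
\]
\item[(iii)] For $f\in H^1_{\mathrm{mix}}$ and $M=\lceil(N\ell(N)^2)^{1/3}\rceil$, we have $\mathcal R^{\ax}_{M,1}(f)=O\big((\ell(N)/N)^{2/3}\big)$.
\end{enumerate}
\end{corollary}

The proof is in the Appendix. On smooth targets the best exponent for rotated features is thus exactly $(d+1)/(2d+1)\le3/5$. Axis-aligned features reach $2/3$ in every dimension.

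\subsection{Sharing Rotations}

The loss comes from giving each partition its own rotation, and it can be avoided without changing the limiting kernel. Draw $J$ independent uniform rotations and use each for $M_0$ independent Mondrians of unit lifetime, so that $M=JM_0$. The law of the resulting feature space is still invariant under rigid motions. The kernel is an average of $J$ independent $[0,1]$-valued kernels, each with mean equal to the limiting kernel of \citet{Osborne}. It therefore converges pointwise in mean square to that limit as $J\to\infty$.

The feature space also contains $M_0$ Mondrians in a common frame. Since the $H^d$ norm is rotation invariant, \eqref{e:ax} bounds the error by
\[
C\,J^2\,\ell(M)^2M^{-2}\,\|f\|_{H^d}^2 .
\]
With $J$ of order $\log M$, this is $M^{-2}$ up to logarithms. In exchange, the kernel entries converge more slowly, at the scale $J^{-1/2}$.

\section{CONCLUSION}

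We have determined the approximation error of uniformly rotated Mondrian features for every target, order, and lifetime. These features are optimal up to constants among independent regular isotropic tessellations. Relative to axis-aligned features, they can gain at most a polylogarithmic factor in the number of partitions, and they lose a polynomial factor on smooth targets.

Our results are for fixed dimension and Lebesgue measure. The constants and the factor $\ell(M)$ can be large when $d$ is large, so the results do not conflict with observed benefits of rotation at moderate $M$. We have not shown that the factor $\ell(M)$ in \eqref{e:dominate} is necessary. It would also be interesting to find the rate for STIT tessellations whose cut directions fill a set of dimension strictly between $0$ and $d-1$. Lemmas \ref{l:exchange} and \ref{l:recursion} do not use isotropy and remain available in that setting.

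\appendix
\section{APPENDIX}

This Appendix proves Lemmas \ref{l:spread}, \ref{l:bernstein}, and \ref{l:corner} and Corollary \ref{c:risk}.

\subsection{Proof of Lemma \ref{l:spread}}

We need a Fourier estimate that is uniform in the shape of a polytope. Its starting point, repeated use of the divergence theorem, is classical; see \citet{BCT}.

\begin{proposition}\label{p:polytope}
If $K\subset\R^d$ is a convex polytope with nonempty interior and at most $n$ facets, then for all $\xi\ne0$,
\[
\int_{SO_d}|\widehat{\one_K}(R\xi)|^2\dd R\le C_d\,n^d\,|K|\,|\xi|^{-d}.
\]
\end{proposition}

\begin{proof}
Fix a simplex $\Sigma$. For a face $F$ of $\Sigma$, let $I_F(\xi)=\int_Fe^{-\ii\xi\cdot x}$, and let $\pi_F$ be the orthogonal projection onto the linear space parallel to $F$. Then $|I_F|\le C$. If $\pi_F\xi\ne0$, the divergence theorem in $F$ also gives
\[
|I_F(\xi)|\le|\pi_F\xi|^{-1}\sum_{F'\text{ facet of }F}|I_{F'}(\xi)| .
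\]
We use the first bound when $|\pi_F\xi|<1$ and the second otherwise. Induction on the dimension of $F$ gives
\[
|\widehat{\one_\Sigma}(\xi)|\le m(\xi):=C\sum_{F_0\subset F_1\subset\dots\subset F_d}\ \prod_{j=1}^d\frac1{1+|\pi_{F_j}\xi|},
\]
where the sum is over chains of faces with $\dim F_j=j$. In an orthonormal basis adapted to a chain, its term is at most $\prod_j(1+|\xi_j|)^{-1}$. So $m\in L^2$. Moreover, $m$ is nonincreasing along rays from the origin.

Any simplex has the form $\Sigma'=B\Sigma+z$. The Fourier transform of its indicator is bounded by $m'(\xi)=|\det B|\,m(B^T\xi)$, which is nonincreasing along rays and has $\|m'\|^2=C|\Sigma'|$. Therefore
\[
r^d\int_{S^{d-1}}m'(r\theta)^2\dd\theta\le d\int_{S^{d-1}}\int_0^rm'(s\theta)^2s^{d-1}\dd s\dd\theta\le C|\Sigma'| .
\]
This proves the claim for simplices. The barycentric subdivision of $K$ has at most $n^d$ simplices, and the Cauchy--Schwarz inequality finishes the proof.
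\end{proof}

\begin{proof}[Proof of Lemma \ref{l:spread}]
Let $n=n(Y)$, and fix $v\in\Sp(Y)$ with $\J_{\rho'}(v,\delta)\le1$. For $|y|\le kh$, the function $F_y=\one_{Q_\rho}\Delta_yv$ satisfies $\|F_y\|^2\le k\max\{h,\delta\}$.

The function $F_y$ is constant on each of at most $n^2$ polytopes $Q_\rho\cap Z\cap(Z'-y)$, where $Z,Z'\in Y$. These have disjoint interiors and cover $Q_\rho$. Any two cells are separated by a hyperplane, so up to a null set each $Z\cap Q_3$ is cut from $Q_3$ by at most $n-1$ half-spaces. Our polytopes thus have at most $2n+2d$ facets. Proposition \ref{p:polytope} and the Cauchy--Schwarz inequality give
\[
\int_{SO_d}|\hat F_y(R\xi)|^2\dd R\le Cn^C\max\{h,\delta\}\,|\xi|^{-d}.
\]

Now $T_h^k$ is convolution with a symmetric signed measure $\nu$ of total mass zero and total variation at most $2^k$, supported in $\{|y|\le kh\}$. Hence $F=\one_{Q_\rho}T_h^kv=\int F_y\dd\nu(y)$. By Minkowski's inequality, $F$ obeys the same bound as $F_y$. Plancherel's theorem in the translation variable gives
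\begin{equation}\label{e:single}
\int|\langle F,G\circ\tau\rangle|^2\dd\tau=(2\pi)^d\iint|\hat F(R^T\xi)|^2|\hat G(\xi)|^2\dd R\dd\xi\le Cn^C\max\{h,\delta\}\int\frac{|\hat G|^2}{|\xi|^d}.
\end{equation}

It remains to take the supremum over $v$. The linear map $v\mapsto F$ vanishes on the null space of the seminorm $\J_{\rho'}(\cdot,\delta)^{1/2}$. The quotient by this null space has dimension at most $n$. By Auerbach's lemma, it has a basis of unit vectors in which every vector of the unit ball has coefficients of modulus at most one. The supremum is then at most $n$ times the sum of the values at the basis vectors, and we apply \eqref{e:single} to each of them.
\end{proof}

\subsection{Proof of Lemma \ref{l:bernstein}}

\begin{proof}
Let $n=n(Y)$. We bound the jumps of $v$ on a cube by its distance to $\mathcal V$ plus a small multiple of its jumps on a larger cube. We then remove the last term by an iteration familiar from elliptic regularity theory.

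\medskip\noindent\emph{Step 1: a segment sees few jumps.} For $v\in\Sp(Y)$, $\rho\le3$, and $\delta>0$, we claim that
\begin{equation}\label{e:fewjumps}
\J_\rho(v,\delta)\le\frac{2n}{\delta}\sup_{|y|\le\delta}\int_{Q_\rho\cap(Q_\rho-y)}|\Delta_yv|^2 .
\end{equation}
Only shifts with $|y|>\delta$ need an argument. Let $p=\lceil|y|/\delta\rceil\le2|y|/\delta$, and write $\Delta_yv(x)$ as a sum of $p$ increments with step $y/p$. Cells are convex, so a segment cannot return to a cell that it has left. For almost every $x\in Q_\rho\cap(Q_\rho-y)$, at most $n$ increments are therefore nonzero, and
\[
|\Delta_yv(x)|^2\le n\sum_{j=0}^{p-1}|\Delta_{y/p}v(x+jy/p)|^2 .
\]
Integrating over $x$ and dividing by $|y|$ proves \eqref{e:fewjumps}.

\medskip\noindent\emph{Step 2: counting dimensions.} Fix $2\le\rho<\rho+\mu\le3$ and $0<h\le\mu/(4d)$, and write $T=T_h$. Let $\theta=\theta(\mathcal V)$ be the least constant such that
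\begin{equation}\label{e:theta}
|\langle\one_{Q_\rho}T^dv,\ T^dg\rangle|\le\theta\,\big(h\J_{\rho+\mu}(v,h)\big)^{1/2}\,\|Tg\|_{L^2(Q_{\rho+3\mu/4})}
\end{equation}
for all $v\in\Sp(Y)$ and $g\in\mathcal V$. We claim that
\begin{equation}\label{e:thetabound}
\E\theta^2\le Cn^C\mu^{-d(d+1)/2}Mh^d .
\end{equation}

Let $Q'=Q_{\rho+\mu/2}$, and let $G_1,\dots,G_J$ be an orthonormal basis of $\{\one_{Q'}Tg:g\in\mathcal V\}$. Then $J\le\sum_mn(X_m)$, so $\E J\le CM$. Let $\Gamma$ be the set of rigid motions that move every point of $Q_3$ by at most $\mu/4$. It is closed under inversion and has measure at least $c\mu^{d(d+1)/2}$.

Take $\tau\in\Gamma$ and $g\in\mathcal V$, and write $\one_{Q'}Tg=\sum_jc_jG_j$. For $x\in Q_\rho$, the ball of radius $(d-1)h$ about $\tau x$ lies in $Q'$. Hence
\[
T^d(g\circ\tau)=\sum_jc_j\,(T^{d-1}G_j)\circ\tau\qquad\text{on }Q_\rho .
\]
Since $\tau^{-1}Q'\subset Q_{\rho+3\mu/4}$, we also have $\sum_j|c_j|^2\le\|T(g\circ\tau)\|^2_{L^2(Q_{\rho+3\mu/4})}$. For the space $\mathcal V\circ\tau=\{g\circ\tau:g\in\mathcal V\}$, it follows that
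\[
\theta(\mathcal V\circ\tau)^2\le\frac1h\sum_{j=1}^J\ \sup_{\substack{v\in\Sp(Y)\\ \J_{\rho+\mu}(v,h)\le1}}\big|\langle\one_{Q_\rho}T^dv,\ (T^{d-1}G_j)\circ\tau\rangle\big|^2 .
\]
The squared multiplier of $T^{d-1}$ is at most $C\min\{1,h|\xi|\}^{2d-2}\le Ch^d|\xi|^d$. So Lemma \ref{l:spread} gives
\[
\int_\Gamma\theta(\mathcal V\circ\tau)^2\dd\tau\le Cn^CJh^d .
\]
By isotropy, $\mathcal V\circ\tau$ has the same law as $\mathcal V$ for each $\tau$. Taking expectations proves \eqref{e:thetabound}.

\medskip\noindent\emph{Step 3: comparing two cubes.} Keep $\rho,\mu,h$ as in Step 2, and suppose that $\theta\le1$. Take $v\in\Sp(Y)$ and $g\in\mathcal V$, and put
\[
D=\|v-g\|_{L^2(Q_3)},\qquad\J'=\J_{\rho+\mu}(v,h),\qquad F=\one_{Q_\rho}T^dv .
\]
We have $\|T^d(v-g)\|_{L^2(Q_\rho)}\le2^dD$. Since $-Tv$ is an average of the functions $\Delta_yv$ with $|y|\le h$, we also have $\|Tg\|_{L^2(Q_{\rho+3\mu/4})}\le2D+(h\J')^{1/2}$. By \eqref{e:theta},
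\[
\|F\|^2=\langle F,T^d(v-g)\rangle+\langle F,T^dg\rangle\le2^dD\|F\|+\theta(h\J')^{1/2}\big(2D+(h\J')^{1/2}\big),
\]
and therefore
\begin{equation}\label{e:rough}
\|F\|^2\le CD^2+C\theta h\J' .
\end{equation}

The remaining part of $v$ is $v-T^dv=(I+T+\dots+T^{d-1})A_hv$. The distributional gradient of the normalized indicator of the ball of radius $h$ is a vector measure on its boundary, with total mass zero and total variation $d/h$. Thus $\|\nabla A_hv\|_{L^2(Q_{\rho+\mu/4})}\le(d/h)(h\J')^{1/2}$, and
\begin{equation}\label{e:smooth}
\|\nabla(v-T^dv)\|^2_{L^2(Q_\rho)}\le C\J'/h .
\end{equation}
Let $\Lambda\ge1$ and $|y|\le h/\Lambda$. Combining \eqref{e:rough} and \eqref{e:smooth},
\[
\int_{Q_\rho\cap(Q_\rho-y)}|\Delta_yv|^2\le8\|F\|^2+C|y|^2\J'/h\le CD^2+C(\theta+\Lambda^{-2})h\J' .
\]
We insert this in \eqref{e:fewjumps} with $\delta=h/\Lambda$. For some $C_0\ge1$,
\[
\J_\rho(v,h)\le\J_\rho(v,h/\Lambda)\le C_0n\Big(\frac{\Lambda D^2}{h}+\Big(\Lambda\theta+\frac1\Lambda\Big)\J'\Big).
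\]
Now fix $\Lambda=4C_0n$. On the event $\{\theta\le\Lambda^{-2}\}$, we conclude for all $v$ and $g$ that
\begin{equation}\label{e:absorb}
\J_\rho(v,h)\le\frac{Cn^2D^2}{h}+\frac12\J_{\rho+\mu}(v,h).
\end{equation}

\noindent\emph{Step 4: iteration.} Let $0<\delta\le\delta_M$. For $j\ge0$ set
\[
\rho_j=3-\frac1{j+1},\qquad\mu_j=\rho_{j+1}-\rho_j=\frac1{(j+1)(j+2)},\qquad h_j=\frac{\delta}{(j+1)^{d+2}} .
\]
Then $h_j\le\mu_j/(4d)$ because $\delta\le1/(8d)$. Let $\theta_j$ be the variable of Step 2 for these parameters. By \eqref{e:thetabound} and Markov's inequality,
\[
\Prob\big[\theta_j>\Lambda^{-2}\text{ for some }j\big]\le Cn^CM\delta^d\sum_{j\ge0}(j+1)^{d(d+1)-d(d+2)}\le Cn^CM\delta^d .
\]
Outside this event, \eqref{e:absorb} and the monotonicity of $\J$ give, for every $j$,
\[
\J_{\rho_j}(v,h_j)\le\frac{Cn^2D^2}{h_j}+\frac12\J_{\rho_{j+1}}(v,h_{j+1}).
\]
For fixed $v$, the numbers $\J_{\rho_j}(v,h_j)$ are bounded. Iterating therefore yields
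\[
\J_2(v,\delta_M)\le\J_2(v,\delta)\le\frac{Cn^2D^2}{\delta}\sum_{j\ge0}2^{-j}(j+1)^{d+2}\le\frac{C_2n^2D^2}{\delta}.
\]
With $s=1/\delta$, we have shown that $\Prob[\Theta>C_2n^2s]\le Cn^CMs^{-d}$ for all $s\ge1/\delta_M$. This tail is integrable because $d\ge2$, and
\[
\E\Theta\le C_2n^2\Big(\frac1{\delta_M}+Cn^CM\int_{1/\delta_M}^\infty s^{-d}\dd s\Big)\le Cn^CM^{1/d}.\qedhere
\]
\end{proof}

\subsection{Proof of Lemma \ref{l:corner}}

\begin{proof}
For a box $Z=\prod_jZ_j$, let $a_Z$ be its lower corner, and let
\[
s_Z=(\Delta_y^I\one_Z)(0)=\prod_{j\in I}\big(\one_{Z_j}(y_j)-\one_{Z_j}(0)\big)\prod_{j\notin I}\one_{Z_j}(0).
\]
By stationarity and Plancherel's theorem,
\[
\E\|\Delta^I_y(\varphi\circ a)\|^2=\E\int\Big|\sum_{Z\in X}s_Z\,\varphi(x+a_Z)\Big|^2\dd x=\int|\hat\varphi(\xi)|^2\ \E\Big|\sum_{Z\in X}s_Z\,e^{\ii\xi\cdot a_Z}\Big|^2\dd\xi .
\]
Almost surely at most $2^d$ of the numbers $s_Z$ are nonzero. Their sum is zero, because $\Delta_y^I$ annihilates constants. We may therefore replace $e^{\ii\xi\cdot a_Z}$ by $e^{\ii\xi\cdot a_Z}-1$. If $s_Z\ne0$, then $Z$ meets $[0,1]^d$, so $|a_Z|\le\sqrt d+\diam Z$. It follows that
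\[
\E\Big|\sum_{Z\in X}s_Z\,e^{\ii\xi\cdot a_Z}\Big|^2\le C\min\{1,|\xi|^2\}\ \E\sum_{Z\in X}s_Z^2\,(1+\diam Z)^2 .
\]
For any box $Z$, we have $\int s_{Z+x}^2\dd x\le\prod_{j\in I}2y_j\prod_{j\notin I}|Z_j|$. The sides of the typical cell have finite moments of all orders, so \eqref{e:campbell} bounds the last expectation by $C\prod_{j\in I}y_j$.
\end{proof}

\subsection{Proof of Corollary \ref{c:risk}}

\begin{proof}
At $\lambda=1$, regularity gives $\E\dim V_M\le CM$ for both feature maps. For (i), we apply $\min\{1,x\}\le x^{2s/(d+1)}$ in Theorem \ref{t:rot} to obtain $\Err^{\rot}_{M,1}(f)\le CM^{-2s/d}\|f\|_{H^s}^2$. For (iii), inequality \eqref{e:ax} gives $\Err^{\ax}_{M,1}(f)=O(\ell(M)^2M^{-2})$. Both claims now follow from \eqref{e:risk}.

For (ii), we first show that $W_1,\dots,W_M$ are almost surely linearly independent modulo constants. Suppose that $v_l\in W_l$ is nonconstant. Then it jumps across a $(d-1)$-dimensional piece of a facet of $X_l$ inside $\Omega$. A fixed point almost surely lies in the interior of a cell of a stationary tessellation. By independence and Fubini's theorem, almost surely almost every point of every facet of $X_l$ is interior to a cell of each other tessellation. Near such a point all functions in the other spaces are constant, so they cannot cancel the jump.

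Consequently $\dim V_M=1+\sum_m(n_m-1)$, where $n_m$ counts the cells of $X_m$ that meet $\Omega$. The expected number of cell centers in $\Omega$ is $\lambda^d$, so $\E n_m\ge\lambda^d$. For $\lambda\ge1$, two fixed distinct points of $\Omega$ are separated with probability at least $c$, so also $\E n_m\ge1+c$. Thus $\E\dim V_M\ge cP$, where $P=M\lambda^d$.

Since $\lambda\ge1$, we have $\lambda^{-2}M^{-1-1/d}\ge P^{-1-1/d}$. Theorem \ref{t:iso}(ii) and \eqref{e:risk} now give
\[
\mathcal R^{\rot}_{M,\lambda}(f)\ge c_f\Big(P^{-1-1/d}+\frac PN\Big)\ge c_f\,N^{-(d+1)/(2d+1)} .\qedhere
\]
\end{proof}

\end{document}
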